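\documentclass[journal,12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks

\newcommand{\Ksf}{{\mathsf K}}
\newcommand{\Lsf}{{\mathsf L}}
\newcommand{\Rsf}{{\mathsf R}}
\newcommand{\Ssf}{{\mathsf S}}
\newcommand{\Tsf}{{\mathsf T}}
\newcommand{\Usf}{{\mathsf U}}
\newcommand{\qsf}{{\mathsf q}}
\newcommand{\Ac}{{\mathcal A}}
\newcommand{\Cc}{{\mathcal C}}
\newcommand{\Gc}{{\mathcal G}}
\newcommand{\Ic}{{\mathcal I}}
\newcommand{\Mc}{{\mathcal M}}
\newcommand{\Nc}{{\mathcal N}}
\newcommand{\Pc}{{\mathcal P}}
\newcommand{\Rc}{{\mathcal R}}
\newcommand{\Tc}{{\mathcal T}}
\newcommand{\Uc}{{\mathcal U}}
\newcommand{\Vc}{{\mathcal V}}
\newcommand{\FF}{{\mathbb F}}
\newcommand{\cv}{{\mathbf c}}
\newcommand{\gv}{{\mathbf g}}
\newcommand{\Am}{{\mathbf A}}
\newcommand{\Bm}{{\mathbf B}}
\newcommand{\Em}{{\mathbf E}}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
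\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{The Capacity Region of Secure Aggregation with Uncoded Groupwise Keys under First-Round Dropouts and Key-Only Unmasking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In two-round secure aggregation, $\Ksf$ users upload masked inputs, and those whose uploads arrive then help a server to unmask the sum of their inputs. Wan, Sun, Ji, Mi, and Caire found the capacity region of the two rates $(\Rsf_1,\Rsf_2)$ when every $\Ssf$ users share an independent key, at least $\Usf$ users survive, and users may drop in either round. In their region $\Rsf_1>1$ unless $\Ssf>\Ksf-\Usf$, however large $\Rsf_2$ is. Their converse relies on a user who leaves between the two rounds. This paper determines how much can be gained when no user does so. We assume that users drop only in the first round and that second-round messages are functions of the keys, and we allow $\Tsf$ users to collude with the server. For $\Tsf<\Usf<\Ksf$ and $2\le\Ssf\le\Ksf-\Tsf$, we prove that the capacity region is
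\[
\Rsf_1\ge1,\qquad \Rsf_2\ge\frac1{\Usf-\Tsf},\qquad
\left(1-\frac{\binom{\Ksf-\Usf}{\Ssf-1}}{\binom{\Ksf-\Tsf-1}{\Ssf-1}}\right)\Rsf_1+\Rsf_2\ge1 .
\]
The two rates can therefore be traded against each other. With fixed fractions of dropouts and colluders, groups of size $\Theta(\log\Ksf)$ are necessary and sufficient to match the rates of arbitrarily correlated keys exactly. The scheme is built on a tree of nested secret sharings, and one first round is optimal for every number of survivors at once. For $\Rsf_1\ge1$, nothing more is gained if the second round may also depend on the inputs.
\end{abstract}

\section{Introduction}
\label{sec:intro}

\subsection{Background on secure aggregation for federated learning}
A federated learning server needs the sum of the model updates computed by its users, and it should learn nothing else about them. Secure aggregation~\cite{bonawitz} provides this guarantee by means of keys shared in advance. The users first upload masked updates. Some uploads are lost or late, so the server announces which ones have arrived, and a second round supplies what is needed to unmask their sum.

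The two rounds are quite different in nature. The first follows local training and carries a whole model, while the second can be short and involves only users who have just responded. The server may also cut off the first round on purpose, keeping only the fastest users. It is thus natural to ask how much of the cost of dropouts is due to each round.

\subsection{Information theoretic secure aggregation}
Zhao and Sun~\cite{zhaosun} formulated the problem with $\Ksf$ users, at least $\Usf$ survivors, at most $\Tsf<\Usf$ colluders, and arbitrarily correlated keys. They showed that the optimal rates of the two rounds are $(\Rsf_1,\Rsf_2)=(1,1/(\Usf-\Tsf))$. The same rates are reached with smaller keys in~\cite{lightsec}.

Wan \emph{et al.}~\cite{wan22} introduced uncoded groupwise keys into this problem: the keys are independent, and each is held by $\Ssf$ users. For $\Tsf=0$ they showed that $(1,1/\Usf)$ remains achievable if and only if $\Ssf>\Ksf-\Usf$. The work closest to ours is that of Wan, Sun, Ji, Mi, and Caire~\cite{wan23}, who found the capacity region for $\Tsf=0$ and every $\Ssf$ (Theorem~\ref{thm:wan} below). It is a quadrant, in which the whole cost of small groups falls on the first round. Collusion with $\Ssf>\Ksf-\Usf$ is studied in~\cite{zhang}.

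Related formulations include one-round summation with groupwise keys and no dropouts~\cite{summation}, and summation over a set of users selected before any transmission~\cite{selection}. Recent work on dropouts treats user-to-user key distribution~\cite{zhu} and decentralized aggregation~\cite{li}.

The region of~\cite{wan23} is exact, so it can be enlarged only by relaxing a requirement. Its bound on $\Rsf_1$ uses just one kind of dropout pattern, in which a user delivers its upload and then disappears, and its input must still be counted. We ask what remains of this bound when users drop only in the first round. To our knowledge, this question has not been answered for uncoded groupwise keys.

\subsection{Main Contribution}
We characterize the capacity region for all $(\Ksf,\Usf,\Ssf,\Tsf)$ with $\Usf<\Ksf$ and $\Tsf\le\Ksf-2$, under two assumptions. Users drop only in the first round, and second-round messages depend only on the keys. The schemes of~\cite{zhaosun,lightsec,wan22,wan23} all have the latter property.
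\begin{itemize}
\item We prove a converse bound that couples the two rates. It does not need the second assumption.
\item We give a scheme that meets this bound. Its first round does not depend on $\Usf$, and its second-round rate is optimal for whatever number of users survives.
\item We find exactly when the rates $(1,1/(\Usf-\Tsf))$ are achievable. For example, with $\Tsf=0$ and $\Usf=\Ksf/2$, the least group size is $(1+o(1))\log_2\Ksf$. With dropouts in both rounds it is $\Ksf/2+1$.
\end{itemize}

The converse extends the averaging argument of~\cite{wan23}. The main new step is the scheme, whose ingredients are known: ramp secret sharing~\cite{ramp}, sharing a share again to protect against the loss of its holder (see, e.g.,~\cite{rabin}), computing shares locally from replicated keys~\cite{cdi}, and pairwise cancelling pads~\cite{bonawitz}. Repeated sharing normally introduces redundancy at every level. We arrange it so that none of this redundancy is transmitted in either round.

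\subsection{Paper Organization}
Section~\ref{sec:system} defines the problem and recalls the existing results. Section~\ref{sec:main} states the capacity region. The converse is proved in Section~\ref{sec:converse} and achievability in Section~\ref{sec:ach}. Section~\ref{sec:conclusion} lists open questions, and the Appendices prove two lemmas.

\subsection{Notation Convention}
System parameters are in sans-serif type. We write $[a:b]=\{a,\ldots,b\}$ and $[n]=[1:n]$. The family of $y$-element subsets of $\Ac$ is $\binom{\Ac}{y}$. For integers $x,y\ge0$, let $(x)_y=x(x-1)\cdots(x-y+1)$ with $(x)_0=1$, and $\binom xy=(x)_y/y!$. Both vanish when $x<y$. The $\ell^{\text{th}}$ entry of a vector $\cv$ is $\cv(\ell)$. Entropies are measured in $\qsf$-ary symbols.

\section{System Model}
\label{sec:system}
Let $\Ksf\ge2$, $\Usf\in[\Ksf-1]$, $\Ssf\in[\Ksf]$, and $\Tsf\in[0:\Ksf-2]$. User $k\in[\Ksf]$ has an input $W_k$ that is uniform on $\FF_\qsf^{\Lsf}$. Each group $\Vc\in\binom{[\Ksf]}{\Ssf}$ shares a key $Z_\Vc$ of arbitrary finite size. All inputs and keys are mutually independent. We write
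\[
Z_k=(Z_\Vc:k\in\Vc),\qquad W=(W_1,\ldots,W_\Ksf),\qquad O_\Ac=(W_k,Z_k:k\in\Ac),
\]
so that $O_\Ac$ is everything held by the users in $\Ac$.

{\it First round.}
User $k$ sends a function $X_k$ of $(W_k,Z_k)$. Let $X=(X_1,\ldots,X_\Ksf)$. The server receives the messages of a set $\Uc$ of survivors, where $|\Uc|\ge\Usf$.

{\it Second round.}
The server announces $\Uc$. Each $k\in\Uc$ replies with a message $Y_k^\Uc$ such that
\begin{align}
H(Y_k^\Uc\mid Z_k)=0. \label{eq:keyonly}
\end{align}
All these replies arrive.

{\it Decoding.}
For every $\Uc$ with $|\Uc|\ge\Usf$, we require
\begin{align}
H\Big(\sum_{k\in\Uc}W_k\,\Big|\,(X_k,Y_k^\Uc:k\in\Uc)\Big)=0. \label{eq:dec}
\end{align}

{\it Security.}
As in~\cite{zhaosun,wan23}, the missing uploads may reach the server later. For every $\Uc$ with $|\Uc|\ge\Usf$ and every $\Tc\subseteq[\Ksf]$ with $|\Tc|\le\Tsf$, we require
\begin{align}
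I\Big(W;X,(Y_k^\Uc:k\in\Uc)\,\Big|\,\sum_{k\in\Uc}W_k,\,O_\Tc\Big)=0. \label{eq:sec}
\end{align}
If a reply is lost after all, decoding may fail, but~\eqref{eq:sec} still protects the inputs.

{\it Objective.}
We keep track of one second-round rate for each number $u\in[\Usf:\Ksf]$ of survivors. A tuple $(\Rsf_1,\Rsf_2(\Usf),\ldots,\Rsf_2(\Ksf))$ is achievable if, for some $\Lsf$, there is a scheme satisfying~\eqref{eq:keyonly}--\eqref{eq:sec} with
\[
H(X_k)\le\Rsf_1\Lsf,\qquad H(Y_k^\Uc)\le\Rsf_2(|\Uc|)\,\Lsf
\]
for all messages. The capacity region $\Rc^\star$ is the closure of the set of achievable tuples. The usual worst-case rate is $\Rsf_2=\max_u\Rsf_2(u)$.

{\it Existing results.}
In the model with dropouts in both rounds, the server must decode from $(X_k:k\in\Uc)$ and any $\Usf$ of the replies, and~\eqref{eq:keyonly} is not imposed. We quote two results on that model for comparison. Our proofs do not use them.

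\begin{thm}[\cite{zhaosun}]
\label{thm:zs}
With dropouts in both rounds, arbitrarily correlated keys, and $\Tsf<\Usf$, the capacity region is $\{(\Rsf_1,\Rsf_2):\Rsf_1\ge1,\ \Rsf_2\ge1/(\Usf-\Tsf)\}$.
\end{thm}

\begin{thm}[\cite{wan23}]
\label{thm:wan}
With dropouts in both rounds, uncoded groupwise keys, $\Ssf\ge2$, and $\Tsf=0$, the capacity region is given by
\begin{align}
\Rsf_1\ge\frac{\binom{\Ksf-1}{\Ssf-1}}{\binom{\Ksf-1}{\Ssf-1}-\binom{\Ksf-1-\Usf}{\Ssf-1}},\qquad \Rsf_2\ge\frac1\Usf. \label{eq:wan}
\end{align}
\end{thm}

\section{Main Result}
\label{sec:main}
For $2\le\Ssf\le\Ksf-\Tsf$ and $u\in[\Tsf+1:\Ksf]$, define
\begin{align}
v_u=u-\Tsf,\qquad p_u=1-\frac{\binom{\Ksf-u}{\Ssf-1}}{\binom{\Ksf-\Tsf-1}{\Ssf-1}}. \label{eq:vp}
\end{align}
For $u\le\Tsf$, let $v_u=1$ and $p_u=0$, which are also the values at $u=\Tsf+1$. To interpret $p_u$, suppose that $\Tsf$ of the $u$ survivors collude, and consider the keys of an honest survivor that the colluders do not hold. Then $p_u$ is the fraction of these keys that some other survivor holds.

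\begin{thm}
\label{thm:main}
Consider the problem of Section~\ref{sec:system}, with first-round dropouts and a key-only second round. If $\Ssf=1$ or $\Ssf>\Ksf-\Tsf$, no scheme exists. If $2\le\Ssf\le\Ksf-\Tsf$, then $\Rc^\star$ consists of the tuples with $\Rsf_1\ge1$ and
\begin{align}
\Rsf_2(u)\ge\max\Big\{\frac1{v_u},\ 1-p_u\Rsf_1\Big\},\qquad\forall u\in[\Usf:\Ksf]. \label{eq:main}
\end{align}
Moreover, \eqref{eq:main} remains necessary when $Y_k^\Uc$ may be any function of $(W_k,Z_k)$.
\end{thm}

\begin{cor}
\label{cor:threshold}
In the same model, let $\Tsf<\Usf$ and $2\le\Ssf\le\Ksf-\Tsf$. The capacity region of the worst-case rates is
\begin{align}
\Big\{(\Rsf_1,\Rsf_2):\ \Rsf_1\ge1,\ \ \Rsf_2\ge\frac1{\Usf-\Tsf},\ \ p_\Usf\Rsf_1+\Rsf_2\ge1\Big\}. \label{eq:worst}
\end{align}
The pair $(1,1/(\Usf-\Tsf))$ is achievable if and only if
\begin{align}
(\Usf-\Tsf)\binom{\Ksf-\Usf}{\Ssf-1}\le\binom{\Ksf-\Tsf-1}{\Ssf-1}. \label{eq:threshold}
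\end{align}
If $\Ksf\to\infty$, $(\Ksf-\Usf)/\Ksf\to\delta>0$, and $\Tsf/\Ksf\to\tau<1-\delta$, then the least $\Ssf$ satisfying~\eqref{eq:threshold} is $(1+o(1))\ln\Ksf/\ln\frac{1-\tau}{\delta}$.
\end{cor}

\begin{proof}
Both $v_u$ and $p_u$ are nondecreasing in $u$, so the bound~\eqref{eq:main} is largest at $u=\Usf$. This gives~\eqref{eq:worst}. It also gives~\eqref{eq:threshold}, because the scheme of Section~\ref{sec:ach} meets~\eqref{eq:main} with equality at every rational $\Rsf_1\ge1$. Finally, $1-p_\Usf=\prod_{t=0}^{\Ssf-2}\frac{\Ksf-\Usf-t}{\Ksf-\Tsf-1-t}$ is nonincreasing in $\Ssf$. For $\Ssf=O(\log\Ksf)$ its factors tend uniformly to $\delta/(1-\tau)$, while $\ln(\Usf-\Tsf)=(1+o(1))\ln\Ksf$.
\end{proof}

We now compare Theorem~\ref{thm:main} with Theorem~\ref{thm:wan}, taking $\Tsf=0$ and $\Usf\ge2$. In our notation, the first bound in~\eqref{eq:wan} reads $\Rsf_1\ge1/p_{\Usf+1}$.
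\begin{itemize}
\item {\it First-round rate one.} The rate $\Rsf_1=1$ is now achievable for every $\Ssf\ge2$, and the best accompanying rate is $\Rsf_2=\max\{1/\Usf,\,1-p_\Usf\}$.
\item {\it Group size.} For $(\Ksf,\Usf)=(100,90)$, the pair $(1,1/\Usf)$ requires $\Ssf\ge3$ here and $\Ssf\ge11$ in Theorem~\ref{thm:wan}. For $(100,50)$, the two requirements are $\Ssf\ge7$ and $\Ssf\ge51$.
\item {\it The gain at $\Rsf_2=1/\Usf$.} The least $\Rsf_1$ becomes $\max\{1,(1-1/\Usf)/p_\Usf\}$. We have $p_1=0$ and $p_{u+1}-p_u=\binom{\Ksf-1-u}{\Ssf-2}/\binom{\Ksf-1}{\Ssf-1}$. For $u\in[\Usf]$, these increments are constant if $\Ssf=2$ and strictly decreasing if $3\le\Ssf\le\Ksf-\Usf$. Hence there is no gain for $\Ssf=2$, and a strict gain for all $3\le\Ssf\le\Ksf-\Usf$.
\item {\it The limit of that gain.} Since $p_\Usf\le p_{\Usf+1}$, the least $\Rsf_1$ at $\Rsf_2=1/\Usf$ is at least $1-1/\Usf$ times the rate in~\eqref{eq:wan}. So when the second round is as short as possible, the bound of~\cite{wan23} holds up to this factor even if no user leaves between the rounds.
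\end{itemize}

\section{Converse Proof of Theorem~\ref{thm:main}}
\label{sec:converse}
Condition~\eqref{eq:keyonly} is used only to prove $\Rsf_1\ge1$. Elsewhere in this section, $Y_k^\Uc$ is any function of $(W_k,Z_k)$. We first show that the first round reveals nothing on its own.

\begin{lem}
\label{lem:indep}
For every $\Tc$ with $|\Tc|\le\Tsf$, we have $I(W;X\mid O_\Tc)=0$.
\end{lem}

\begin{proof}
Pick $k\notin\Tc$, and let $F=\sum_{j\in[\Ksf]}W_j$ and $F'=F-W_k$. Since $\Usf\le\Ksf-1$, constraint~\eqref{eq:sec} applies to both $[\Ksf]$ and $[\Ksf]\setminus\{k\}$. Applying it to $[\Ksf]$ gives
\[
I(W;X\mid O_\Tc)=I(F;X\mid O_\Tc)\le I(F;F'\mid O_\Tc)+I(F;X\mid F',O_\Tc).
\]
The first term on the right vanishes because $W_k$ is uniform and independent of $(F',O_\Tc)$. The second vanishes by~\eqref{eq:sec} for $[\Ksf]\setminus\{k\}$.
\end{proof}

{\it Infeasible group sizes.}
These are the same as in one-round summation~\cite{summation}. Let $\Ssf=1$ or $\Ssf>\Ksf-\Tsf$, and let $|\Tc|=\Tsf$. In both cases the pairs $(W_j,Z_j)$, $j\notin\Tc$, are independent given $O_\Tc$. Fix $k\notin\Tc$ and put $M=(X_k,Y_k^{[\Ksf]})$. By~\eqref{eq:dec} and this independence,
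$H(W_k\mid M,O_\Tc)=H(W_k\mid M,O_{[\Ksf]\setminus\{k\}})=0$.
On the other hand, at least two users lie outside $\Tc$. With $F$ as above, \eqref{eq:sec} therefore gives
$I(W_k;M\mid O_\Tc)\le I(W_k;F\mid O_\Tc)+I(W_k;M\mid F,O_\Tc)=0$.
This contradicts $H(W_k\mid O_\Tc)=\Lsf$. From now on, $2\le\Ssf\le\Ksf-\Tsf$.

{\it Proof of $\Rsf_1\ge1$.}
Take $\Uc=[\Ksf]$. By~\eqref{eq:keyonly} and~\eqref{eq:dec}, $W_1$ is determined by $X_1$, the keys, and the other inputs. It is independent of the keys and the other inputs, so $H(X_1)\ge\Lsf$.

{\it Proof of $\Rsf_2(u)\ge1/v_u$.}
Take $|\Uc|=u$ and $\Tc\subset\Uc$ with $|\Tc|=u-v_u\le\Tsf$. The replies of the users in $\Tc$ are functions of $O_\Tc$. By Lemma~\ref{lem:indep} and~\eqref{eq:dec},
\[
\Lsf=H\Big(\sum_{k\in\Uc}W_k\,\Big|\,X,O_\Tc\Big)\le H(Y_k^\Uc:k\in\Uc\setminus\Tc)\le v_u\Rsf_2(u)\Lsf .
\]

{\it Proof of $\Rsf_2(u)\ge1-p_u\Rsf_1$.}
For $u\le\Tsf+1$ this is the previous bound, so let $u\ge\Tsf+2$. Fix $\Tc$ with $|\Tc|=\Tsf$ and a user $k\notin\Tc$. Let $\Gc$ be the family of groups that contain $k$ and avoid $\Tc$. For a set $\Ac$ of $u-\Tsf-1$ users outside $\Tc\cup\{k\}$, let $\Gc_\Ac$ consist of the groups in $\Gc$ that meet $\Ac$.

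Apply~\eqref{eq:dec} to $\Uc=\Tc\cup\Ac\cup\{k\}$. It shows that $W_k$ is a function of $(X_k,Y_k^\Uc,O_{\Tc\cup\Ac})$. Hence
\begin{subequations}
\begin{align}
(1-\Rsf_2(u))\Lsf&\le I(W_k;X_k\mid O_{\Tc\cup\Ac})\\
&\le H(X_k\mid O_\Tc)-H(X_k\mid W_k,O_{\Tc\cup\Ac})\\
&=H(X_k\mid W_k,O_\Tc)-H\big(X_k\mid W_k,O_\Tc,(Z_\Vc:\Vc\in\Gc_\Ac)\big) \label{eq:c1}\\
&=I\big(X_k;(Z_\Vc:\Vc\in\Gc_\Ac)\mid W_k,O_\Tc\big). \label{eq:c2}
\end{align}
\end{subequations}
The first term of~\eqref{eq:c1} comes from Lemma~\ref{lem:indep}. In the second term we removed inputs and keys that are jointly independent of $(W_k,Z_k,O_\Tc)$.

Order $\Gc$ arbitrarily, and for $\Vc\in\Gc$ let
\[
y_\Vc=H(Z_\Vc)-H\big(Z_\Vc\mid X_k,W_k,O_\Tc,(Z_{\Vc'}:\Vc'\in\Gc,\ \Vc'<\Vc)\big).
\]
The keys indexed by $\Gc$ are independent of each other and of $(W_k,O_\Tc)$. The chain rule thus gives
\begin{align}
\sum_{\Vc\in\Gc}y_\Vc=I\big(X_k;(Z_\Vc:\Vc\in\Gc)\mid W_k,O_\Tc\big)\le\Rsf_1\Lsf. \label{eq:c3}
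\end{align}
Expand~\eqref{eq:c2} by the chain rule in the same order. The term for $\Vc$ has the same form as $y_\Vc$ with fewer keys in the conditioning, so it is at most $y_\Vc$. Therefore
\begin{align}
(1-\Rsf_2(u))\Lsf\le\sum_{\Vc\in\Gc_\Ac}y_\Vc. \label{eq:c4}
\end{align}

Now choose $\Ac$ uniformly at random. The sets $\Ac$ and $\Vc\setminus\{k\}$ lie in a common set of $\Ksf-\Tsf-1$ users, of which $\Ksf-u$ are outside $\Ac$. By symmetry, they are disjoint with probability $\binom{\Ksf-u}{\Ssf-1}/\binom{\Ksf-\Tsf-1}{\Ssf-1}=1-p_u$. Taking the expectation of~\eqref{eq:c4} and using~\eqref{eq:c3} yields $1-\Rsf_2(u)\le p_u\Rsf_1$. This completes the converse.

\section{Achievability Proof of Theorem~\ref{thm:main}}
\label{sec:ach}
We begin with the parameters of the example in~\cite{wan23}, where dropouts in both rounds force $\Rsf_1\ge6/5$.

\begin{example}[$(\Ksf,\Usf,\Ssf,\Tsf)=(5,2,3,0)$]
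\label{ex:main}
Here $p_2=1/2$, so our target is $(\Rsf_1,\Rsf_2)=(1,1/2)$. Let $\qsf\ge5$ be prime. Let $\Cc$ be the space of arrays $(c_{ij}:i,j\in[5],\ i\ne j)$ over $\FF_\qsf$ such that
\begin{align}
&\sum_{j\ne i}c_{ij}=0,\qquad\forall i\in[5], \label{eq:rows}\\
&\sum_{i\in[5]}\sum_{j\ne i}(j-i)^r c_{ij}=0,\qquad\forall r\in[3]. \label{eq:checks}
\end{align}
For each $k$, the $12$ entries outside row $k$ and column $k$ can be chosen freely, and they determine the rest. Indeed, \eqref{eq:rows} first gives column $k$. The four entries of row $k$ then solve a $4\times4$ Vandermonde system. We take $\Lsf=12$ and identify each input with an element of $\Cc$ through one fixed linear bijection.

User $k$ forms a mask $N_k\in\Cc$ by placing a fresh symbol of $Z_{\{k,i,j\}}$ in each position $(i,j)$ with $i,j\ne k$. It sends $X_k=W_k+N_k$, which takes $12$ symbols.

Let $N=\sum_{k\in\Uc}N_k$. A survivor $j$ knows all of $N_j$. For any other survivor $k$, it knows row $j$ of $N_k$, since three entries of this row come from its keys and the fourth follows from~\eqref{eq:rows}. It also knows the entry $(i,j)$ of $N_k$ for each dropped user $i$. So it can send row $j$ of $N$, which takes three symbols, together with the entries $(i,j)$ of $N$ for $i\notin\Uc$. This makes at most $6$ symbols.

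To see that the replies determine $N$, suppose that they all vanish. Then $N$ is supported on pairs of dropped users. If at most two users drop, \eqref{eq:rows} gives $N=0$. If three users $i,j,l$ drop, \eqref{eq:rows} leaves the three unknowns $c_{ij}=-c_{il}$, $c_{jl}=-c_{ji}$, and $c_{li}=-c_{lj}$. In these unknowns, the system~\eqref{eq:checks} has determinant $-18(j-i)^2(l-j)^2(i-l)^2\ne0$, so again $N=0$.

The masks are independent and uniform on $\Cc$, so $X$ is independent of $W$. The replies are functions of $N=\sum_{k\in\Uc}X_k-\sum_{k\in\Uc}W_k$. Hence the scheme is secure.
\hfill$\square$
\end{example}

In the example, the mask is shared into rows, and each row is shared again into entries. The second sharing is opened only for the rows of dropped users. The general scheme repeats this to depth $\Ssf-1$, with a ramp sharing at each level to resist collusion.

{\it Parameters.}
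Fix a rational $\Rsf_1\ge1$; other values follow by taking the closure. Put $s=\Ssf-1$. For $t\in[0:s-1]$, let
\begin{align}
r_t=\Ksf-\Tsf-t\ge2,\qquad d_t=(r_t-1)\,d_{t+1}. \label{eq:dims}
\end{align}
Choose the positive integer $d_s$ so that both $d_s$ and $\Lsf=d_0/\Rsf_1$ are multiples of $\Ksf!$. Then every $v_u$ divides $\Lsf$ and every $d_t$.

We work over an extension $\FF$ of $\FF_\qsf$ that is large enough in terms of $\Ksf$ and $d_0$, and we count all lengths, including $\Lsf$, in symbols of $\FF$. Grouping input symbols into elements of $\FF$ preserves sums and rates. Fix distinct $\alpha_1,\ldots,\alpha_\Ksf\in\FF$ and define the columns
\[
\gv_{t,j}=(1,\alpha_j,\ldots,\alpha_j^{r_t-1})^{\rm T},\qquad j\in[\Ksf].
\]
For each $t$, any $r_t$ of these columns form a basis of $\FF^{r_t}$.

{\it The tree code.}
A \emph{node} of depth $t\in[0:s]$ is a sequence $\sigma$ of $t$ distinct users, and we write $|\sigma|=t$. The root is the empty sequence $\emptyset$, and the leaves are the nodes of depth $s$. The children of a non-leaf $\sigma$ are the sequences $\sigma j$ with $j\notin\sigma$.

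A node of depth $t$ carries a row vector $\cv_\sigma\in\FF^{d_t}$. For $t<s$, it is tied to its children by the relation
\begin{align}
\Em_\sigma(\cv_\sigma)=\sum_{j\notin\sigma}\gv_{t,j}\,\cv_{\sigma j}, \label{eq:node}
\end{align}
where $\Em_\sigma:\FF^{d_t}\to\FF^{r_t\times d_{t+1}}$ is a public linear map.

Given a set $\Uc$ of $u$ survivors, call a node \emph{dropped} if it contains no member of $\Uc$. In particular, the root is dropped. For a dropped node $\sigma$ of depth $t$, let $\Pc_\sigma$ be the set of pairs $(\rho,\ell)$ in which $\rho$ is a dropped non-leaf node equal to or below $\sigma$, and $\ell\in[d_{|\rho|+1}]$. Each such pair names one symbol for each survivor $j$, namely $\cv_{\rho j}(\ell)$. For fixed $u$, the size $b_t=|\Pc_\sigma|$ depends only on $t$.

There are $(\Ksf-u)_t$ dropped nodes of depth $t$, so $b_0=\sum_{t=0}^{s-1}(\Ksf-u)_t\,d_{t+1}$. For $u>\Tsf$, \eqref{eq:dims} gives
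\[
(\Ksf-u)_t\,d_t-(\Ksf-u)_{t+1}\,d_{t+1}=(v_u-1)(\Ksf-u)_t\,d_{t+1}.
\]
Summing over $t$ and using $d_0=(\Ksf-\Tsf-1)_s\,d_s$, we obtain
\begin{align}
(v_u-1)\,b_0=d_0-(\Ksf-u)_s\,d_s=p_u\,d_0. \label{eq:telescope}
\end{align}
This identity is what makes the scheme meet the converse.

We need two lemmas, which are proved in Appendices~\ref{app:generic} and~\ref{app:tree}. The first is a standard fact about generic maps.

\begin{lem}
\label{lem:generic}
Let $\Mc_1,\ldots,\Mc_h$ be subspaces of $\FF^n$, each of codimension at most $m$, and let $|\FF|>mh$. There is a linear map $\Em:\FF^m\to\FF^n$ such that every induced map $\FF^m\to\FF^n/\Mc_i$ is onto. In particular, $\Em^{-1}(\Mc_i)$ has the same codimension as $\Mc_i$.
\end{lem}

The second is the core of the construction. It says that $a$ symbols from each survivor reveal $v_ua$ dimensions of a dropped node, until either the available symbols or the dimensions run out.

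\begin{lem}
\label{lem:tree}
The maps $\Em_\sigma$ can be chosen, independently of $\Uc$, with the following properties.
\begin{itemize}
\item[(c1)] For every $\sigma$ of depth $t<s$ and every $k\notin\sigma$, each matrix in $\FF^{r_t\times d_{t+1}}$ equals $\Em_\sigma(\cv)-\gv_{t,k}\cv'$ for exactly one pair $(\cv,\cv')\in\FF^{d_t}\times\FF^{d_{t+1}}$.
\item[(c2)] Let $|\Uc|=u\ge\Tsf+2$, let $\sigma$ be a dropped node of depth $t$, and let $a$ be an integer with $0\le a\le\min\{b_t,d_t/v_u\}$. Then there are a set $\Ic\subseteq\Pc_\sigma$ of size $a$ and a subspace $\Nc\subseteq\FF^{d_t}$ of codimension $v_ua$ with the following property. If a family of vectors satisfies~\eqref{eq:node} at all dropped non-leaf nodes, and $\cv_{\rho j}(\ell)=0$ for all $(\rho,\ell)\in\Ic$ and $j\in\Uc$, then $\cv_\sigma\in\Nc$.
\end{itemize}
\end{lem}

For each $\Uc$ with $u=|\Uc|\ge\Tsf+2$, apply (c2) at the root with
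\begin{align}
a_u=\min\{b_0,\ \Lsf/v_u\}. \label{eq:au}
\end{align}
This is allowed because $\Lsf\le d_0$. Denote the resulting set and subspace by $\Ic_\Uc$ and $\Nc_\Uc$. For $u\le\Tsf+1$, let $a_u=0$, $\Ic_\Uc=\emptyset$, and $\Nc_\Uc=\FF^{d_0}$. In all cases, $\Nc_\Uc$ has codimension $v_ua_u\le\Lsf$.

Apply Lemma~\ref{lem:generic} to all the spaces $\Nc_\Uc$ and to one further subspace of codimension $\Lsf$. We get a map $\Am:\FF^\Lsf\to\FF^{d_0}$ with $\dim\Am^{-1}(\Nc_\Uc)=\Lsf-v_ua_u$ for every $\Uc$. The further subspace ensures that $\Am$ is injective. Hence, for each $\Uc$, we can fix a linear map
\begin{align}
\Bm_\Uc:\FF^{d_0}\to\FF^{\Lsf-v_ua_u}\quad\text{such that $\Bm_\Uc\Am$ is injective on $\Am^{-1}(\Nc_\Uc)$}. \label{eq:B}
\end{align}

{\it Keys.}
Each key $Z_\Vc$ consists of the following independent uniform sub-keys:
\begin{itemize}
\item a vector $\cv^k_\sigma\in\FF^{d_s}$ for each $k\in\Vc$ and each ordering $\sigma$ of $\Vc\setminus\{k\}$;
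\item a pad $Q_{\Vc,j,k}\in\FF^\Lsf$ for each ordered pair of distinct users $j,k\in\Vc$.
\end{itemize}

{\it First round.}
User $k$ holds $\cv^k_\sigma$ for every leaf $\sigma$ that avoids $k$. It fills in its tree from the leaves to the root. At a non-leaf $\sigma$ that avoids $k$, the vectors $\cv^k_{\sigma j}$ with $j\ne k$ are already known. By (c1), exactly one pair $(\cv^k_\sigma,\cv^k_{\sigma k})$ satisfies~\eqref{eq:node} together with them.

This defines $\cv^k_\sigma$, as a linear function of the keys, for every node $\sigma$ in which $k$ is absent or occurs last. User $k$ sends
\begin{align}
X_k=\Am(W_k)+\cv^k_\emptyset, \label{eq:X}
\end{align}
which has $d_0=\Rsf_1\Lsf$ symbols.

{\it Second round.}
Let $\Uc$ be the set of survivors and $u=|\Uc|$. If $\sigma$ is a dropped node or a child of one, then $\cv^k_\sigma$ is defined for all $k\in\Uc$, and we put $\cv^\Uc_\sigma=\sum_{k\in\Uc}\cv^k_\sigma$. These sums satisfy~\eqref{eq:node} at every dropped non-leaf node.

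Let $Q_{j,k}$ denote the first $\Lsf-v_ua_u$ symbols of $\sum_{\Vc\supseteq\{j,k\}}Q_{\Vc,j,k}$. Survivor $j$ sends $Y_j^\Uc=(Y_j',Y_j'')$, where
\begin{align}
Y_j'&=\big(\cv^\Uc_{\rho j}(\ell):(\rho,\ell)\in\Ic_\Uc\big), \label{eq:Y1}\\
Y_j''&=\Bm_\Uc(\cv^j_\emptyset)+\sum_{k\in\Uc\setminus\{j\}}(Q_{j,k}-Q_{k,j}). \label{eq:Y2}
\end{align}
The reply has $\Lsf-(v_u-1)a_u$ symbols. For $u\le\Tsf+1$ this equals $\Lsf$. For $u\ge\Tsf+2$, by~\eqref{eq:telescope} and~\eqref{eq:au}, it equals
\[
\max\Big\{\Lsf-p_ud_0,\ \frac{\Lsf}{v_u}\Big\}=\Lsf\max\Big\{1-p_u\Rsf_1,\ \frac1{v_u}\Big\}.
\]
Thus~\eqref{eq:main} holds with equality for every $u$.

{\it Encodability.}
The part $Y_j''$ is clearly a function of $Z_j$. For $Y_j'$, user $j$ needs $\cv^k_{\rho j}$ for dropped non-leaf nodes $\rho$ and all $k\in\Uc$. If $k=j$, this vector belongs to its own tree. If $k\ne j$, then $\rho j$ avoids $k$, and $\cv^k_{\rho j}$ was computed only from sub-keys $\cv^k_\sigma$ at leaves $\sigma$ that avoid $k$ and are equal to or below $\rho j$. Each of these leaves contains $j$, so user $j$ holds all these sub-keys. This proves~\eqref{eq:keyonly}.

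{\it Decodability.}
Let $F=\sum_{k\in\Uc}W_k$. The pads cancel in the sum of~\eqref{eq:Y2}, so the server knows
\[
\sum_{k\in\Uc}X_k=\Am(F)+\cv^\Uc_\emptyset,\qquad (Y_j':j\in\Uc),\qquad \sum_{j\in\Uc}Y_j''=\Bm_\Uc(\cv^\Uc_\emptyset).
\]
These quantities and $F$ are linear in the inputs and keys. It therefore suffices to show that $F=0$ whenever all three vanish. In that case (c2) gives $\cv^\Uc_\emptyset\in\Nc_\Uc$, which is trivially true also for $u\le\Tsf+1$. Since $\Am(F)=-\cv^\Uc_\emptyset$, we get $F\in\Am^{-1}(\Nc_\Uc)$ and $\Bm_\Uc\Am(F)=0$. By~\eqref{eq:B}, $F=0$. This proves~\eqref{eq:dec}.

{\it Security.}
Fix $\Uc$ and a set $\Tc$ with $|\Tc|\le\Tsf$, which need not lie in $\Uc$. Let $w$ and $w'$ be two values of $W$ that agree on $\Tc$ and have the same sum over $\Uc$. We construct a fixed translation of the keys, affecting only groups that avoid $\Tc$, such that $w'$ with the translated keys produces the same messages as $w$ with the original keys.

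First, we define vectors $\Delta_\sigma(x)\in\FF^{d_{|\sigma|}}$ for all nodes $\sigma$, linear in $x\in\FF^{d_0}$. They will satisfy $\Delta_\emptyset(x)=x$, obey~\eqref{eq:node} at every non-leaf node, and vanish at every node that meets $\Tc$. We proceed downward from the root. If $\sigma$ meets $\Tc$, assign zero to all its children. If $\sigma$ has depth $t<s$ and avoids $\Tc$, then at least $\Ksf-t-\Tsf=r_t$ of its children avoid $\Tc$. Fix $r_t$ of them and assign zero to all other children. The corresponding columns $\gv_{t,j}$ form a basis, so~\eqref{eq:node} determines the vectors of the chosen children uniquely and linearly.

Second, put $x_k=\Am(w_k-w_k')$. Then $x_k=0$ for $k\in\Tc$, and $\sum_{k\in\Uc}x_k=0$. For every $k\in[\Ksf]$ and every leaf $\sigma$ avoiding $k$, add $\Delta_\sigma(x_k)$ to the sub-key $\cv^k_\sigma$. This increment is zero unless both $k$ and $\sigma$ avoid $\Tc$. By the uniqueness in (c1) and induction from the leaves, every vector $\cv^k_\sigma$ in the tree of user $k$ changes by $\Delta_\sigma(x_k)$. In particular, $\cv^k_\emptyset$ changes by $x_k$, which compensates in~\eqref{eq:X} for the replacement of $w_k$ by $w_k'$. Each $\cv^\Uc_\sigma$ changes by $\Delta_\sigma(\sum_{k\in\Uc}x_k)=0$. Hence $X$ and all $Y_j'$ are unchanged.

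Third, $Y_j''$ has changed by $\Bm_\Uc(x_j)$. These changes vanish for $j\in\Tc$ and sum to zero over $\Uc$. If $\Uc\setminus\Tc$ is nonempty, fix a user $k$ in it. For each other $j\in\Uc\setminus\Tc$, choose a group $\Vc\supseteq\{j,k\}$ that avoids $\Tc$; one exists because $2\le\Ssf\le\Ksf-\Tsf$. Subtract $\Bm_\Uc(x_j)$ from the first $\Lsf-v_ua_u$ symbols of $Q_{\Vc,j,k}$. This restores every $Y_j''$ with $j\ne k$. The total change in $Y_k''$ is then $\sum_{j\in\Uc}\Bm_\Uc(x_j)=0$.

A translation preserves the uniform distribution of the keys. So the distribution of
\[
\big(X,\ (Y_k^\Uc:k\in\Uc),\ (Z_k:k\in\Tc)\big)
\]
given $W=w$ depends only on $\sum_{k\in\Uc}w_k$ and $(w_k:k\in\Tc)$. This implies~\eqref{eq:sec} and completes the proof of Theorem~\ref{thm:main}.

\begin{rem}[Inputs and key size]
The decodability and security arguments hold for any distribution of the inputs that is independent of the keys. If $\Usf\ge\Tsf+2$ and $1-p_\Usf\Rsf_1\le1/v_\Usf$, then $a_u=\Lsf/v_u$ for all $u\ge\Usf$ and the pads can be omitted. Each key then has $\Ssf!\,d_s=\Ssf\Rsf_1\Lsf/\binom{\Ksf-\Tsf-1}{\Ssf-1}$ symbols. For $\Tsf=0$, the key size in~\cite{wan23} is the same function of the first-round rate, so the keys shrink in proportion to $\Rsf_1$.
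\end{rem}

\begin{rem}[Input-dependent replies]
\label{rem:general}
Suppose that~\eqref{eq:keyonly} is dropped. By Theorem~\ref{thm:main}, the part of the region with $\Rsf_1\ge1$ does not change. Rates $\Rsf_1<1$ now become possible. Indeed, $(\Rsf_1,\Rsf_2)=(0,1)$ is achieved by skipping the first round and sending $W_j+\sum_{k\in\Uc\setminus\{j\}}(Q_{j,k}-Q_{k,j})$ with pads of length $\Lsf$. This is secure by the third step above.

If $p_\Usf\le1-1/v_\Usf$, then $(1,1-p_\Usf)$ is achievable, and time sharing between the two points attains $p_\Usf\Rsf_1+\Rsf_2=1$ for $0\le\Rsf_1\le1$. In this case the whole worst-case region without~\eqref{eq:keyonly} is
\[
\{(\Rsf_1,\Rsf_2):\Rsf_1\ge0,\ \Rsf_2\ge1/v_\Usf,\ p_\Usf\Rsf_1+\Rsf_2\ge1\}.
\]
If $p_\Usf>1-1/v_\Usf$, we do not determine the part with $\Rsf_1<1$.
\end{rem}

\section{Conclusions}
\label{sec:conclusion}
We determined the capacity region of secure aggregation with uncoded groupwise keys and collusion, when users drop only in the first round and the second round carries only functions of the keys. In this setting the first-round penalty of~\cite{wan23} is replaced by a linear tradeoff between the rounds. For fixed fractions of dropouts and colluders, the penalty disappears at a logarithmic group size.

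Three questions remain open. The first is the range $\Rsf_1<1$ left out in Remark~\ref{rem:general}. The second is the least key size and input length along the tradeoff, since our general scheme uses long inputs and we have not optimized its pads. The third is whether a single first round can be optimal both here and under dropouts in both rounds.

\appendices

\section{Proof of Lemma~\ref{lem:generic}}
\label{app:generic}
Let $\Mc_i$ have codimension $m_i\le m$, and fix a basis of $\FF^n/\Mc_i$. The induced map is given by an $m_i\times m$ matrix whose entries are linear in those of $\Em$. The determinant of its first $m_i$ columns is a nonzero polynomial of degree $m_i$, because $\Em$ can send the first $m_i$ unit vectors to representatives of the chosen basis. The product of these $h$ polynomials is nonzero and has degree at most $mh<|\FF|$. By the Schwartz--Zippel lemma~\cite{schwartz}, it is nonzero at some $\Em$. For this $\Em$, all the induced maps are onto.

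\section{Proof of Lemma~\ref{lem:tree}}
\label{app:tree}
We use downward induction on the depth $t$. At a leaf there is no map to choose. There $b_s=0$, so (c2) holds with $\Ic=\emptyset$ and $\Nc=\FF^{d_s}$.

Let $\sigma$ have depth $t<s$. Suppose that the maps at all deeper nodes have been chosen, together with the sets and subspaces in (c2). Consider a pair $(\Uc,a)$ to which (c2) applies at $\sigma$. Write $v=v_u$, and let $i_1,\ldots,i_e$ be the users outside both $\Uc$ and $\sigma$. Then $e=\Ksf-u-t$, and
\begin{align}
r_t=v+e,\qquad d_t=(v+e-1)\,d_{t+1},\qquad b_t=d_{t+1}+e\,b_{t+1}, \label{eq:counts}
\end{align}
where the last term is absent if $e=0$. Since $e\le r_t$, the columns $\gv_{t,i_1},\ldots,\gv_{t,i_e}$ are linearly independent.

We construct a set $\Ic\subseteq\Pc_\sigma$ of size $a$ and a subspace $\Mc\subseteq\FF^{r_t\times d_{t+1}}$ of codimension $va$, neither depending on $\Em_\sigma$. They will have the property that, under the hypotheses of (c2), the right side of~\eqref{eq:node} at $\sigma$ lies in $\Mc$. There are two cases.

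\begin{itemize}
\item {\it Case $a\le d_{t+1}$.} Take $\Ic=\{(\sigma,\ell):\ell\in[a]\}$. Let $\Mc$ consist of the matrices whose first $a$ columns lie in the span of $\gv_{t,i_1},\ldots,\gv_{t,i_e}$. Its codimension is $(r_t-e)a=va$. If the first $a$ entries of $\cv_{\sigma j}$ vanish for all $j\in\Uc$, then only the children $\sigma i_1,\ldots,\sigma i_e$ contribute to the first $a$ columns on the right side of~\eqref{eq:node}. So this side lies in $\Mc$.

\item {\it Case $a>d_{t+1}$.} Put $a'=a-d_{t+1}$. From $a\le b_t$, $va\le d_t$, and~\eqref{eq:counts}, we get $e\ge1$ and
\[
a'\le e\,b_{t+1},\qquad va'\le(e-1)\,d_{t+1}.
\]
Since $v$ divides $d_{t+1}$, we can write $a'=a'_1+\cdots+a'_e$ with integers $0\le a'_n\le\min\{b_{t+1},d_{t+1}/v\}$. For each $n\in[e]$, the induction hypothesis at the dropped node $\sigma i_n$ gives a set $\Ic_n$ of size $a'_n$ and a subspace $\Nc_n$ of codimension $va'_n$. Take
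\[
\Ic=\{(\sigma,\ell):\ell\in[d_{t+1}]\}\cup\bigcup_{n\in[e]}\Ic_n,\qquad
\Mc=\Big\{\sum_{n\in[e]}\gv_{t,i_n}\cv_n:\ \cv_n\in\Nc_n\Big\}.
\]
The union is disjoint, so $|\Ic|=a$. The hypotheses of (c2) give $\cv_{\sigma j}=0$ for $j\in\Uc$, and $\cv_{\sigma i_n}\in\Nc_n$ by induction. Hence the right side of~\eqref{eq:node} lies in $\Mc$. By the independence of the columns $\gv_{t,i_n}$, we have $\dim\Mc=e\,d_{t+1}-va'$. Its codimension is therefore
\[
(v+e)\,d_{t+1}-(e\,d_{t+1}-va')=va.
\]
\end{itemize}

Now list the spaces $\Mc$ for all admissible pairs $(\Uc,a)$. Each has codimension $va\le d_t$. Add to the list the spaces $\{\gv_{t,k}\cv':\cv'\in\FF^{d_{t+1}}\}$ for $k\notin\sigma$, each of which has codimension exactly $d_t$. The list has at most $2^\Ksf(d_0+1)+\Ksf$ members, a bound that does not depend on $\FF$. Choose $\Em_\sigma$ by Lemma~\ref{lem:generic} with $m=d_t$.

For each added space, the induced map is a surjection between spaces of dimension $d_t$, and thus a bijection. Since $\gv_{t,k}\ne0$, this gives (c1). For each admissible $(\Uc,a)$, the subspace $\Nc=\Em_\sigma^{-1}(\Mc)$ has codimension $va$, and by~\eqref{eq:node} it contains $\cv_\sigma$ under the hypotheses of (c2). This gives (c2) and completes the induction.

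\end{document}
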